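\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bX}{\mathbf X}
\newcommand{\bI}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The lognormal barrier for two-sided estimates\\ of nonnegative chaoses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a tetrahedral chaos with nonnegative coefficients, generated by independent copies of a nonnegative mean-one variable $X$. Meller showed that if $\|X\|_{2p}\le A\|X\|_p$ for $p\ge1$, then its moments and tails are described by suprema of the underlying polynomial over deterministic sets. We show that the limit of such descriptions is the lognormal law. If the order is $d\ge2$ and all moments of $X$ are finite, the best accuracy with which any choice of sets gives the moments is $\Lambda^d$, up to a factor $C^d$ with $C$ universal. Here $\Lambda=\sup_{p\ge1}\|X\|_p^{1/p}$. Thus such a formula exists if and only if $\ln_+X$ is subgaussian. In the same setting, if $\Lambda=\infty$, no choice of sets gives Meller's two-sided tail estimate either. On the other hand, that estimate remains true with the original sets whenever $\Pro(X\ge Lx)\le\Pro(X\ge x)/x$ for $x\ge1$. This condition holds for lognormal variables, and it is necessary when the tail is log-convex.

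\medskip\noindent
\textbf{\textit{AMS MSC 2010:}} 60E15
\end{abstract}

\section{Introduction}

A nonnegative tetrahedral chaos of order $d$ is a random variable $f(\bX)$, where $\bX=(X_1,\dots,X_n)$ has independent nonnegative coordinates and
\begin{equation}\label{poly}
f(x)=\sum_{I\subset\{1,\dots,n\},\ |I|=d}a_Ix_I,\qquad x_I=\prod_{i\in I}x_i,\qquad a_I\ge0 .
\end{equation}
We ask when its moments and tails can be found, up to constants, by maximizing $f$ over a set that does not depend on the coefficients.

For $d=1$, general two-sided estimates are due to Lata{\l}a \cite{L97} for moments and to Hitczenko and Montgomery-Smith \cite{HM} for tails. For arbitrary $d$, Lata{\l}a and {\L}ochowski \cite{LL} proved a formula of the type
\begin{equation}\label{shape}
\|f(\bX)\|_p\sim\sup_{x\in T}f(x),\qquad T=T(p,d,\bX)\subset\R_+^n,
\end{equation}
for variables with log-concave tails. Meller \cite{M16} extended it, together with the resulting tail estimate, to all variables satisfying
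\begin{equation}\label{doubling}
\|X_i\|_{2p}\le A\|X_i\|_p\qquad\text{for }p\ge1 .
\end{equation}
The same assumption appears in his recent theorem on symmetric chaoses of every order \cite{M26}. Lata{\l}a and Strzelecka \cite{LS} showed that for i.i.d.\ coordinates it is necessary for the related comparison of weak and strong moments.

The closest result beyond \eqref{doubling} that we know is that of Kolesko and Lata{\l}a \cite{KL}, on symmetric variables with log-convex tails. Their formula contains $\ell_p$-sums over the indices. They observed \cite[Remark 3]{KL} that these sums can be replaced by maxima if $\|X_i\|_p\le\alpha e^{\beta p}$, which is the moment growth of a lognormal variable.

We prove that for i.i.d.\ variables with finite moments and $d\ge2$, this growth condition is necessary and sufficient for the existence of a formula \eqref{shape} with constants independent of $n$ and $p$. No regularity of the law is assumed, and the necessity concerns all possible sets $T$. For each law we also find the best accuracy of such a formula, up to a universal factor $C^d$. We then show that Meller's tail estimate meets the same barrier. It holds unchanged for lognormal variables, although the moment estimate from which it was derived fails for them.

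The idea of the lower bound is that products of linear forms restrict the points that $T$ may contain. At a suitable exponent $p$, the remaining points are too small to account for the diagonal form $\sum_ix_{1,i}\cdots x_{d,i}$. For the matching upper bounds we expand powers of $f$ and sum over one monomial at a time. This method goes back at least to Janson, Oleszkiewicz and Ruci\'nski \cite{JOR}; see also \cite{HMS,SS}. We combine it with a random guess of the multiplicities for moments, and with a stopping rule for tails.

\section{Notation and main results}

Throughout, $X,X_1,X_2,\dots$ are nonnegative random variables with mean one, and the $X_i$ are independent. We write $\cP_{n,d}$ for the set of nonzero polynomials \eqref{poly}; it includes the decoupled forms. Put
\[
N(x)=-\ln\Pro(X\ge x),\qquad N_i(x)=-\ln\Pro(X_i\ge x).
\]
By Markov's inequality these functions are at least $\ln x$. For $1\le r\le\infty$ let
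\[
\Lambda_r(X)=\sup\{\|X\|_q^{1/q}:\ 1\le q\le r,\ q<\infty\},\qquad \Lambda(X)=\Lambda_\infty(X).
\]
By Lemma \ref{lognormal}, $\Lambda(X)<\infty$ exactly when the tail of $X$ is at most of lognormal type.

Suppose that the $X_i$ are copies of $X$. Let $D_{d,r}(X)$ be the infimum of the numbers $D$ with the following property. For every $n\ge d$ and every finite $p\in[1,r]$ there is a set $T\subset\R_+^n$ such that
\begin{equation}\label{norming}
\sup_Tf\le\|f(\bX)\|_p\le D\sup_Tf\qquad\text{for all }f\in\cP_{n,d}.
\end{equation}
As usual, $\inf\emptyset=\infty$. A constant in the first inequality could be absorbed by rescaling $T$. For $d=1$ duality gives $D_{1,r}(X)=1$ whenever the moments involved are finite. Our main result treats the other orders.

\begin{theorem}\label{main}
Let $d\ge2$ and $2\le r\le\infty$, and assume that $\|X\|_p<\infty$ for all finite $p\le r$. Then
\[
\big(\Lambda_r(X)/80\big)^d\le D_{d,r}(X)\le\big(300\,\Lambda_r(X)\big)^d .
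\]
In particular, if all moments of $X$ are finite, then $D_{d,\infty}(X)<\infty$ if and only if $\Lambda(X)<\infty$.
\end{theorem}

The proof of the lower bound uses only decoupled forms. The upper bound comes from explicit sets, and does not need identical distributions. Define
\[
T_p=\Big\{\big(\|X_i\|_{q_i}\big)_{i\le n}:\ q_i\in[1,p],\ \sum_{i:\,q_i>1}q_i\le dp\Big\}.
\]

\begin{theorem}\label{explicit}
Let $d\ge1$, $p\ge1$ and $\|X_i\|_p<\infty$ for $i\le n$. Put $\lambda=\max_i\Lambda_p(X_i)$. Then for all $f\in\cP_{n,d}$,
\[
75^{-d}\sup_{T_p}f\le\|f(\bX)\|_p\le(4\lambda)^d\sup_{T_p}f .
\]
\end{theorem}

Theorem \ref{main} also shows how much can be gained within Meller's class by changing the sets.

\begin{corollary}\label{cor}
Let $d\ge2$ and $A\ge4$. The supremum of $D_{d,\infty}(X)$ over all $X$ satisfying \eqref{doubling} lies between $(A^{9/16}/160)^d$ and $(300A^{9/16})^d$.
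\end{corollary}

We turn to tails. For $t\ge0$ the functional used in \cite{M16} for undecoupled chaoses is
\[
\|f\|_{N,t}=\sup_{v\in B_t}f(\one+v),\qquad B_t=\Big\{v\in\R_+^n:\ \sum_iN_i(v_i)\le t\Big\},
\]
where $\one=(1,\dots,1)$. It is positive and finite. Under \eqref{doubling}, \cite[Theorem 2.3]{M16} gives $\|f(\bX)\|_p\sim\|f\|_{N,p}$ and
\begin{align}
\Pro\big(f(\bX)\ge C\|f\|_{N,t}\big)&\le e^{-t},\label{up}\\
\Pro\big(f(\bX)\ge c\|f\|_{N,t}\big)&\ge\min(c,e^{-t}),\label{low}
\end{align}
with constants depending on $A$ and $d$. Note that the exponent is the same in both inequalities.

\begin{remark}
For this particular functional, the moment estimate cannot go beyond \eqref{doubling}. Indeed, $N(v)\le2p$ implies $v\le e^2\|X\|_p$. So for i.i.d.\ variables and $f=x_1\cdots x_d$, the bound $\|f(\bX)\|_{2p}\le C\|f\|_{N,2p}$ gives $\|X\|_{2p}\le C^{1/d}(1+e^2)\|X\|_p$.
\end{remark}

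The tail estimate, however, holds in a much larger class.

\begin{theorem}\label{tails}
Suppose that for some $L\ge2$ and all $i$,
\begin{equation}\label{T}
N_i(Lx)\ge N_i(x)+\ln x\qquad\text{for }x\ge1 .
\end{equation}
Then \eqref{up} and \eqref{low} hold for all $d\ge1$, $f\in\cP_{n,d}$ and $t\ge0$, with $C=eL^{5d}$ and some $c=c(L,d)>0$.
\end{theorem}

\begin{theorem}\label{barrier}
Let the $X_i$ be copies of $X$.
\begin{itemize}
\item[(a)] Suppose that for some $d\ge1$ and $C$, inequality \eqref{up} holds for all $n$, $f\in\cP_{n,d}$ and $t\ge1$. Then $\Lambda(X)<\infty$. If moreover $N(x)/x$ is nonincreasing for large $x$, as it is for log-convex tails, then \eqref{T} holds for some $L$.
\item[(b)] Let $d\ge2$ and let all moments of $X$ be finite. Suppose that there are constants $c,C>0$ and nonempty sets $S_{n,t}\subset\R_+^n$ such that \eqref{up} and \eqref{low} hold for all $n$, $f\in\cP_{n,d}$ and $t\ge1$, with $\sup_{S_{n,t}}f$ in place of $\|f\|_{N,t}$. Then $\Lambda(X)<\infty$.
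\end{itemize}
\end{theorem}

\begin{remark}
Condition \eqref{doubling} implies \eqref{T}. Indeed, for $A=2^k$, \cite[Lemma 3.1]{M16} states that $N(8^{k+1}ux)\ge u^{1/k}N(x)$ for $u,x\ge1$. Take $u=2^k$ and use $N(x)\ge\ln x$.

The lognormal variable $X=e^{\sigma g-\sigma^2/2}$, with $g$ standard normal and $\sigma>0$, violates \eqref{doubling}. It satisfies \eqref{T} with $L=\max(2,e^{\sigma^2})$, because
\[
x\Pro(X\ge Lx)\le\E X1_{\{X\ge Lx\}}=\Pro(e^{\sigma^2}X\ge Lx)\le\Pro(X\ge x).
\]

Finally, let $X=Y/\E Y$, where $\Pro(Y\ge y)=\exp(-\ln^\gamma y)$ for $y\ge1$, and $\gamma>1$. All moments are finite and \eqref{doubling} fails. If $\gamma\ge2$, then $\Lambda(X)<\infty$ and \eqref{T} holds with $L=e$, so both moments and tails are given by suprema of $f$. If $\gamma<2$ and $d\ge2$, neither is, for any choice of sets.
\end{remark}

\section{Preliminaries}

This section contains the facts on single variables and linear forms that we need.

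\begin{lemma}\label{lognormal}
We have $\Lambda(X)<\infty$ if and only if $\liminf_{x\to\infty}N(x)/\ln^2x>0$.
\end{lemma}

\begin{proof}
If $\Lambda(X)\le e^a$ with $a>0$, Markov's inequality with exponent $\ln x/(2a)$ gives $N(x)\ge\ln^2x/(4a)$ for $x\ge e^{2a}$. Conversely, suppose that $\Pro(X\ge e^u)\le Ke^{-u^2/K}$ for $u\ge0$. Then for $q\ge1$,
\[
\E X^q\le1+Kq\int_0^\infty e^{qu-u^2/K}\,du\le e^{K'q^2},
\]
where $K'$ depends only on $K$.
\end{proof}

\begin{lemma}\label{linlow}
Let $G$ be a finite set of indices. For $i\in G$ let $q_i\in[1,p]$ and $w_i=\|X_i\|_{q_i}<\infty$. Assume that $|G|=1$, or that all $q_i$ equal $1$, or that $\sum_{i\in G}q_i\le p/2$. Then for all $b_i\ge0$,
\[
\Big\|\sum_{i\in G}b_iX_i\Big\|_p\ge\frac12\sum_{i\in G}b_iw_i .
\]
\end{lemma}

\begin{proof}
The first two cases follow from the monotonicity of $L_p$-norms. In the third we may assume that $s=\sum_Gb_iw_i>0$. Let $H=\{i\in G:b_iw_i\ge sq_i/p\}$ and $s'=\sum_Hb_iw_i$. Then $s'\ge s/2$. The numbers $\pi_i=b_iw_i/s'$, $i\in H$, sum to one and satisfy $p\pi_i\ge q_i$. By the weighted AM--GM inequality and independence,
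\[
\E\Big(\sum_{i\in H}b_iX_i\Big)^p\ge(s')^p\prod_{i\in H}\E(X_i/w_i)^{p\pi_i}\ge(s')^p.\qedhere
\]
\end{proof}

We call a finite number $p\ge2$ a \emph{record of $X$ with value $\lambda$} if
\[
\|X\|_p=\lambda^p\qquad\text{and}\qquad\|X\|_q\le\lambda^q\quad\text{for }1\le q\le p .
\]
If $2\le r<\infty$ and $\|X\|_r<\infty$, there is a record $p\le r$ with value $\Lambda_r(X)$. Indeed, $q\mapsto\|X\|_q^{1/q}$ is continuous on $[1,r]$. For $q\le2$, H\"older's inequality gives $\|X\|_q^{1/q}\le\|X\|_2^{2(q-1)/q^2}\le\|X\|_2^{1/2}$, so the maximum is attained in $[2,r]$.

At a record, linear forms obey a bound with no loss in $p$. The passage from sums to products in the proof is taken from \cite{L97}.

\begin{lemma}\label{linup}
Let $p$ be a record of $X$ with value $\lambda\ge2$, and let the $X_i$ be copies of $X$. If $b_i\ge0$, $\sum b_i\le\lambda^p$ and $\sum b_i^2\le1$, then $\|\sum b_iX_i\|_p\le e^4\lambda^p$.
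\end{lemma}

\begin{proof}
Put $Y=X/\lambda^p$. Then $\E Y^s\le\lambda^{-s(p-s)}$ for $0\le s\le p$, where for $s<1$ we use $\E X^s\le1$. Let $m=\lfloor p\rfloor$ and $\vartheta=p-m$. We have
\[
(1+Y)^p\le(1+Y)^m(1+Y^\vartheta)=\sum_{k=0}^m\binom mk\big(Y^k+Y^{k+\vartheta}\big).
\]
Both $\E Y^k$ and $\E Y^{k+\vartheta}$ are at most $2^{-k(m-k)}$, while $\binom mk\le(1+m-k)^k\le2^{k(m-k)}$. Hence $\E(1+Y)^p\le2(m+1)\le3p$.

Let $\varphi(y)=(1+y)^p-1-py$. Since $\varphi(0)=\varphi'(0)=0$ and $\varphi''$ is nondecreasing, $\varphi(by)\le b^2\varphi(y)$ for $0\le b\le1$ and $y\ge0$. Therefore
\[
\E(1+b_iY)^p\le1+pb_i\lambda^{-p}+3pb_i^2 .
\]
Using $\sum y_i\le\prod(1+y_i)$ for $y_i\ge0$, we get
\[
\E\Big(\lambda^{-p}\sum_ib_iX_i\Big)^p\le\prod_i\E(1+b_iY)^p\le e^{4p}.\qedhere
\]
\end{proof}

For tails we need records at which a single level of $X$ nearly accounts for the $L_p$-norm. We find them by the argument of Borel's growth lemma.

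\begin{lemma}\label{weak}
Suppose that all moments of $X$ are finite and $\Lambda(X)=\infty$. Then there are records $p$ with arbitrarily large values $\lambda$ such that, for some $y>0$,
\[
y\,\Pro(X\ge y)^{1/p}\ge\frac{\lambda^p}{10\ln\lambda}.
\]
\end{lemma}

\begin{proof}
Write $\Lambda_r=\Lambda_r(X)$. Choose $r_0\ge2$ with $\Lambda_{r_0}\ge e$ as large as we wish, and set $r_{j+1}=r_j+1/\ln\Lambda_{r_j}$. If $\Lambda_{r_{j+1}}>\Lambda_{r_j}^2$ for all $j$, then $(r_j)$ is bounded and $\Lambda_{r_j}\to\infty$. This is impossible, since $\Lambda_r\le\|X\|_r$. So there is $r\ge r_0$ such that $\Lambda_{r+\eps}\le\lambda^2$, where $\lambda=\Lambda_r$ and $\eps=1/\ln\lambda\le1$.

Let $p\le r$ be a record with value $\lambda$, and define $R$ by $\ln R=2(p+1)^2\ln^2\lambda$. Then
\[
\E X^p1_{\{X>R\}}\le R^{-\eps}\E X^{p+\eps}\le R^{-\eps}\lambda^{2(p+1)^2}=1 .
\]
With $W=\sup_{y>0}y\,\Pro(X\ge y)^{1/p}$ it follows that
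\[
\lambda^{p^2}=\E X^p\le2+\int_1^Rpy^{p-1}\Pro(X\ge y)\,dy\le2+pW^p\ln R .
\]
Since $\lambda^{p^2}\ge4$ and $4p(p+1)^2\le9^p$ for $p\ge2$, we get $W\ge\lambda^p/(9\ln\lambda)$.
\end{proof}

\section{Proofs of the moment estimates}

We begin with the obstruction behind Theorems \ref{main} and \ref{barrier}(b). Index $dn$ variables by pairs $(l,i)$ with $l\le d$ and $i\le n$, and put
\[
\Delta_n(x)=\sum_{i=1}^n\prod_{l=1}^dx_{l,i}.
\]

\begin{proposition}\label{diag}
Let $d\ge2$, let $p$ be a record of $X$ with value $\lambda\ge2$, and let $n\le\lambda^{pd}$. Let $\bX$ consist of $dn$ independent copies of $X$. If $T\subset\R_+^{dn}$ satisfies $\sup_Tf\le\|f(\bX)\|_p$ for all $f\in\cP_{dn,d}$, then
\[
\sup_T\Delta_n\le(e^4\lambda^p)^d .
\]
\end{proposition}

\begin{proof}
Fix $x\in T$. For each $l$ choose a nonnegative unit vector $(b_{l,i})_i$ of $\ell_{d/(d-1)}^n$ such that $\sum_ib_{l,i}x_{l,i}=(\sum_ix_{l,i}^d)^{1/d}$. Then $\sum_ib_{l,i}\le n^{1/d}\le\lambda^p$. Also $\sum_ib_{l,i}^2\le1$, because $d/(d-1)\le2$. The polynomial $g(z)=\prod_l\sum_ib_{l,i}z_{l,i}$ belongs to $\cP_{dn,d}$. By H\"older's inequality, independence and Lemma \ref{linup},
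\[
\Delta_n(x)\le g(x)\le\|g(\bX)\|_p=\prod_{l=1}^d\Big\|\sum_ib_{l,i}X_{l,i}\Big\|_p\le(e^4\lambda^p)^d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
\emph{Lower bound.} Fix $w\in T_p$, with exponents $q_i$. We divide the set $\{i:q_i>1\}$ into groups, and call $\sum_{i\in G}q_i$ the weight of a group $G$. Start with singletons, and merge two groups as long as there are two of weight at most $p/4$. In the end each group is a singleton or has weight at most $p/2$. All groups but at most one have weight greater than $p/4$, so there are at most $4d$ of them. Add $\{i:q_i=1\}$ as one more group. Lemma \ref{linlow} applies to every group.

The type of a $d$-set $I$ is the sequence $(|I\cap G|)_G$. There are at most $\binom{5d}d\le(5e)^d$ types, so the monomials of some type $(d_G)_G$ contribute at least $(5e)^{-d}f(w)$ to $f(w)$. Distribute $d$ colours among the groups, giving $d_G$ of them to $G$. If $d_G\ge1$, colour the elements of $G$ independently and uniformly with its colours. A set of the chosen type receives all $d$ colours with probability
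\[
\prod_{G:\,d_G\ge1}\frac{d_G!}{d_G^{d_G}}\ge e^{-d}.
\]
Hence for some colouring the sum $h$ of those terms $a_Ix_I$ that receive all colours satisfies $h(w)\ge(5e^2)^{-d}f(w)$.

The polynomial $h$ is a linear form in the variables of each colour, and each colour class lies in one group. Apply Lemma \ref{linlow} to one class at a time, conditionally on the other variables. This gives
\[
\|f(\bX)\|_p\ge\|h(\bX)\|_p\ge2^{-d}h(w)\ge(10e^2)^{-d}f(w)\ge75^{-d}f(w).
\]

\emph{Upper bound.} Put $M=\sup_{T_p}f$. For $p=1$ we have $\|f(\bX)\|_1=f(\one)=M$. Otherwise write $p=m+\vartheta$ with an integer $m\ge1$ and $0<\vartheta\le1$. For a sequence $\bI=(I_1,\dots,I_m)$ of $d$-sets let
\[
U_0=\emptyset,\qquad U_j=I_1\cup\dots\cup I_j,\qquad U=U_m,\qquad k_i=|\{j:i\in I_j\}|.
\]
Below, $J$ runs over the subsets of $U$ with at most $d$ elements. We have
\[
\E\big(f(\bX)\mid X_i,\ i\in U\big)=\sum_Jb_JX_J,\qquad b_J=\sum_{I:\,I\cap U=J}a_I .
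\]
Expand $f^m$ in the product $f^mf^\vartheta$. The conditional Jensen inequality and the subadditivity of $x\mapsto x^\vartheta$ give
\[
\E f(\bX)^p\le\sum_{\bI,J}\Big(\prod_{j=1}^ma_{I_j}\Big)b_J^\vartheta\prod_{i\in U}\E X_i^{q_i},\qquad q_i=k_i+\vartheta1_J(i).
\]
Here $1\le q_i\le p$ for $i\in U$, and $\sum_Uq_i\le dp$. Define $w=w(\bI,J)$ by $w_i=\|X_i\|_{q_i}$ on $U$ and $w_i=1$ elsewhere. Then $w\in T_p$, so $b_Jw_J\le f(w)\le M$. Separating the first occurrence of each index, we write
\[
\prod_{i\in U}\E X_i^{q_i}=w_J^\vartheta\;w_U\prod_{j=1}^mw_{I_j\cap U_{j-1}} .
\]
The first occurrences cost only $w_U\le\prod_U\lambda^{q_i}\le\lambda^{dp}$. Thus
\begin{equation}\label{sigma}
\E f(\bX)^p\le M^\vartheta\lambda^{dp}\,\Sigma,\qquad\Sigma=\sum_{\bI,J}\prod_{j=1}^ma_{I_j}w_{I_j\cap U_{j-1}} .
\end{equation}

We cannot yet sum over one $I_j$ at a time, because $w$ depends on the whole pair $(\bI,J)$. So we guess it in advance. Let $(\kappa_i,\eps_i)$, $i\le n$, be independent random pairs, each taking the value $(k,\eps)\in\{1,2,\dots\}\times\{0,1\}$ with probability $2^{-k-1}$. Put
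\[
\tilde q_i=\min(p,\kappa_i+\vartheta\eps_i),\qquad\tilde w_i=\|X_i\|_{\tilde q_i}.
\]
Call a set $V$ \emph{light} if $\sum_V\tilde q_i\le dp$. For a light set, the vector equal to $\tilde w$ on $V$ and to $1$ elsewhere is in $T_p$. Hence $\sum_Ia_I\tilde w_{I\cap V}\le M$. Summing over $I_m,I_{m-1},\dots,I_1$ in this order, we obtain for every outcome of the guess
\begin{equation}\label{guess}
\sum_{\bI}\prod_{j=1}^m1_{\{U_{j-1}\text{ is light}\}}\,a_{I_j}\tilde w_{I_j\cap U_{j-1}}\le M^m .
\end{equation}
Fix $\bI$. The events
\[
\{\kappa_i=k_i\text{ and }\eps_i=1_J(i)\text{ for all }i\in U\}
\]
are disjoint for different $J$, and each has probability $2^{-dm-|U|}\ge4^{-dm}$. On such an event all the $U_j$ are light and $\tilde w=w(\bI,J)$ on $U$. Taking expectations in \eqref{guess} gives $\Sigma\le4^{dm}M^m$. By \eqref{sigma}, $\E f(\bX)^p\le(4\lambda)^{dp}M^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
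The upper bound follows from Theorem \ref{explicit} with $T=\frac1{75}T_p$.

For the lower bound we may assume that $r<\infty$, because $D_{d,r}(X)$ is nondecreasing in $r$. Since $D_{d,r}(X)\ge1$, we may also assume that $\lambda=\Lambda_r(X)\ge2$. Let $p\le r$ be a record with value $\lambda$, and let $n=\lfloor\lambda^{pd}\rfloor$. The summands of $\Delta_n(\bX)$ are nonnegative, so
\[
\|\Delta_n(\bX)\|_p\ge n^{1/p}\|X\|_p^d\ge\tfrac12\lambda^d\lambda^{pd}.
\]
If $T\subset\R_+^{dn}$ satisfies \eqref{norming}, Proposition \ref{diag} bounds the left side by $D(e^4\lambda^p)^d$. Therefore $D\ge\frac12(\lambda/e^4)^d\ge(\lambda/80)^d$, where we used $d\ge2$ and $\sqrt2\,e^4<80$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{main} it suffices to show that the supremum of $\Lambda(X)$ under \eqref{doubling} lies between $A^{9/16}/2$ and $A^{9/16}$.

Under \eqref{doubling} the convex function $q\mapsto\log_A\E X^q$ is at most $j2^j$ at $q=2^j$, for $j=0,1,\dots$ So for $2^j\le q\le2^{j+1}$,
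\[
\log_A\E X^q\le(j+2)q-2^{j+1}\le\frac{(j+2)^2}{2^{j+3}}\,q^2\le\frac9{16}\,q^2 .
\]
Hence $\Lambda(X)\le A^{9/16}$.

For the other direction put $B=A/2$. Let $Y$ take the value $B^{j+2}$ with probability $B^{-2^{j+1}}$ for $j\ge0$, and the value $0$ otherwise. Then $\E Y^p=\sum_ju_j$, where $u_j=B^{(j+2)p-2^{j+1}}$. For $p\ge1$,
\[
\E Y^{2p}=B^2u_0^2+B^{2p}\sum_{j\ge0}u_j^2\le2B^{2p}(\E Y^p)^2 .
\]
Thus $X=Y/\E Y$ satisfies \eqref{doubling}. Moreover $\E Y\le\sum_jB^{-j}\le2$, and the term $j=1$ gives $\E Y^{8/3}\ge B^4$. So $\Lambda(X)\ge(B^{3/2}/2)^{3/8}\ge A^{9/16}/2$.
\end{proof}

\section{Proofs of the tail estimates}

\begin{proof}[Proof of Theorem \ref{tails}]
\emph{Upper bound.} Put $V_i=L^{j-2}$ if $L^j\le X_i<L^{j+1}$ for an integer $j\ge5$, and $V_i=0$ if $X_i<L^5$. Then $X_i\le L^5(1+V_i)$, and $\xi_i=N_i(V_i)$ is almost surely finite. For fixed $i$ let $\rho_j=\Pro(X_i\ge L^j)$. By \eqref{T}, $\rho_{j+1}\le L^{-j}\rho_j$, so
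\begin{equation}\label{cost}
\E X_ie^{\xi_i}\le1+\sum_{j\ge5:\ \rho_j>0}L^{j+1}\frac{\rho_j}{\rho_{j-2}}\le1+\sum_{j\ge5}L^{4-j}\le2 .
\end{equation}
Let $M=L^{5d}\|f\|_{N,t}$. If $\sum_{i\in U}\xi_i\le t$, then $(V_i1_U(i))_i\in B_t$, and hence
\begin{equation}\label{step}
\sum_Ia_IX_{I\cap U}\,2^{|I\setminus U|}\le M .
\end{equation}

For a sequence $\bI=(I_1,\dots,I_j)$ of $d$-sets, with $j\ge0$ and union $U$, define
\[
\tau(\bI)=j+\sum_{i\in U}\xi_i,\qquad W(\bI)=e^{\tau(\bI)}\prod_{l=1}^j\frac{a_{I_l}X_{I_l}}{eM}.
\]
Both are functions of $(X_i)_{i\in U}$. Call $\bI$ \emph{active} if $\tau(\bI)\le t$. Call it \emph{terminal} if it is not active but $(I_1,\dots,I_{j-1})$ is. The empty sequence is active, and appending a set increases $\tau$ by at least one. So the active and terminal sequences form a finite random tree whose leaves are the terminal ones. In particular, for any probability vector $(\pi_I)$,
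\[
\sum_{\bI\text{ terminal}}\ \prod_l\pi_{I_l}=1 .
\]
On the event $\{f(\bX)\ge eM\}$ use this with $\pi_I=a_IX_I/f(\bX)$. Since $\tau>t$ on terminal sequences, we get $\sum_{\bI\text{ terminal}}W(\bI)\ge e^t$ on this event. By Markov's inequality it remains to prove that
\begin{equation}\label{total}
\E\sum_{\bI\text{ terminal}}W(\bI)\le1 .
\end{equation}

Fix $\bI$. On the event that $\bI$ is active, \eqref{cost} and \eqref{step} give
\[
\sum_I\E\big(W(\bI,I)\mid X_i,\ i\in U\big)\le\frac{W(\bI)}M\sum_Ia_IX_{I\cap U}\,2^{|I\setminus U|}\le W(\bI).
\]
Let $\alpha_j$ and $\beta_j$ be the expected sums of $W$ over the active and the terminal sequences of length $j$, respectively. We have shown that $\alpha_{j+1}+\beta_{j+1}\le\alpha_j$. Since $\alpha_0=1$, it follows that $\sum_j\beta_j\le1$. This is \eqref{total}, and \eqref{up} is proved.

\emph{Lower bound.} By \eqref{T}, $\Pro(X_i\ge y)\le(L/y)^2$ for $y\ge L$. So $\E\min(X_i,R)\ge1/2$ for $R=2L^2$. Define $s$ by $e^s=2(2R)^d$, and put $u=\max(t-s,0)$.

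Choose $v\in B_u$ with $f(\one+v)\ge\frac12\|f\|_{N,u}$. The event $\{X_i\ge v_i\text{ for all }i\}$ has probability at least $e^{-u}$. Let $\Pro'$ and $\E'$ refer to conditioning on it. Under $\Pro'$ the $X_i$ remain independent and are stochastically at least as large as before. Hence the variables $Y_i=\frac12(v_i+\min(X_i,R))$ satisfy, $\Pro'$-almost surely,
\[
Y_i\le X_i,\qquad\E'Y_i\ge\tfrac14(1+v_i),\qquad Y_i\le2R\,\E'Y_i .
\]
Thus $Z=f(Y_1,\dots,Y_n)$ satisfies $\E'Z\ge4^{-d}f(\one+v)$ and $0\le Z\le(2R)^d\E'Z$. The latter implies $\Pro'(Z\ge\frac12\E'Z)\ge e^{-s}$. Therefore
\begin{equation}\label{plant}
\Pro\big(f(\bX)\ge4^{-d-1}\|f\|_{N,u}\big)\ge e^{-s-u}=\min(e^{-s},e^{-t}).
\end{equation}

Finally we compare the levels $u$ and $t$. Given $z\in B_t$, put $z_i'=z_i/L$ if $z_i\ge Le^s$, and $z_i'=0$ otherwise. If $z'\ne0$, then \eqref{T} gives $\sum N_i(z_i')\le t-s$. So $z'\in B_u$ in every case. Since $1+z_i\le2Le^s(1+z_i')$, we get $\|f\|_{N,t}\le(2Le^s)^d\|f\|_{N,u}$. Together with \eqref{plant} this proves \eqref{low} with $c=4^{-d-1}(2Le^s)^{-d}$.
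\end{proof}

\begin{proof}[Proof of Theorem \ref{barrier}]
(a) Both conclusions are trivial for bounded $X$. So assume that $N$ is finite everywhere, and that $C\ge1$.

We first pass to the linear form $\ell_n=x_1+\dots+x_n$. Let $f$ be the product of $\ell_n$ and $d-1$ arithmetic means, each of $m$ new variables. A vector $v\in B_t$ has at most $t$ coordinates greater than $e$, and none greater than $e^t$. So at $\one+v$ each mean is at most $1+e+te^t/m$. For large $m$ this gives $\|f\|_{N,t}\le4^{d-1}\|\ell_n\|_{N,t}$. At $\bX$ the means tend to $1$ in probability as $m\to\infty$. Hence \eqref{up} implies
\begin{equation}\label{linear}
\Pro\big(X_1+\dots+X_n\ge4^dC\|\ell_n\|_{N,t}\big)\le e^{-t}\qquad\text{for }n\ge1,\ t\ge1 .
\end{equation}

Fix $x_0\ge e^4$, and for $x\ge x_0$ set
\[
\tilde N(x)=x\inf_{x_0\le y\le x}\frac{N(y)}y .
\]
Since $(\ln y)/y$ decreases on $[e,\infty)$, we have $\ln x\le\tilde N(x)\le N(x)$. Take $t=\tilde N(x)-1$ and $n=\lceil x\rceil$. If $v\in B_t$, then each $v_i$ is less than $x$, and so $v_i\le x_0+xN(v_i)/\tilde N(x)$. Thus
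\[
\|\ell_n\|_{N,t}\le n(1+x_0)+x\le(3+2x_0)x .
\]
Put $K=4^dC(3+2x_0)$ and $\rho=\Pro(X\ge Kx)$. By \eqref{linear},
\[
1-e^{-n\rho}\le\Pro\big(\max_{i\le n}X_i\ge Kx\big)\le e^{-t}\le\tfrac12 .
\]
So $n\rho\le2e^{-t}$, and therefore
\begin{equation}\label{rec}
N(Kx)\ge\tilde N(x)+\ln x-2\qquad\text{for }x\ge x_0 .
\end{equation}

Consider the quantity $2KxN(y)/y$. For $x_0\le y\le x$ it is at least $2\tilde N(x)$. For $x\le y\le Kx$ it is at least $2N(x)$, and for $Kx\le y\le2Kx$ it is at least $N(Kx)$. By \eqref{rec} and $\tilde N(x)\ge\ln x$, we conclude that
\[
\tilde N(2Kx)\ge\tilde N(x)+\ln x-2 .
\]
Iteration gives $N((2K)^jx_0)\ge\binom j2\ln(2K)$. Since $N$ is nondecreasing, Lemma \ref{lognormal} shows that $\Lambda(X)<\infty$.

If $N(x)/x$ is nonincreasing for large $x$, choose $x_0$ so large that $\tilde N=N$. Two applications of \eqref{rec} give $N(K^2x)\ge N(x)+\ln x$ for $x\ge x_0$. Hence \eqref{T} holds with $L=K^2x_0$.

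(b) We may assume that $c\le1$. Given the dimension $m$ and $p\ge1$, put
\[
T=c^{2/d}\bigcup_{t\ge1}e^{-t/(pd)}S_{m,t}.
\]
The assumed form of \eqref{low} gives $\|f(\bX)\|_p\ge c^2e^{-t/p}\sup_{S_{m,t}}f$. So $\sup_Tf\le\|f(\bX)\|_p$ for all $f\in\cP_{m,d}$. Next, let $z>0$ with $\Pro(f(\bX)\ge z)>0$, and take $t=1-\ln\Pro(f(\bX)\ge z)$. The assumed form of \eqref{up} forces $z\le C\sup_{S_{m,t}}f$. Consequently
\begin{equation}\label{weaknorm}
z\,\Pro(f(\bX)\ge z)^{1/p}\le eCc^{-2}\sup_Tf\qquad\text{for all }z>0 .
\end{equation}

Suppose that $\Lambda(X)=\infty$. Take $p,\lambda,y$ from Lemma \ref{weak}, with $\lambda$ large, and put
\[
\rho=\Pro(X\ge y),\qquad\omega=\frac{\lambda^p}{10\ln\lambda},\qquad n=\lfloor\omega^d\rfloor .
\]
Then $\omega^d/2\le n\le\lambda^{pd}$. Also $\rho\le1/y\le1/\omega$, so $n\rho^d\le1$ and
\[
\Pro(\Delta_n(\bX)\ge y^d)\ge1-(1-\rho^d)^n\ge\tfrac12n\rho^d .
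\]
Apply \eqref{weaknorm} with $m=dn$, $f=\Delta_n$ and $z=y^d$. Its left side is at least
\[
\omega^d(\omega^d/4)^{1/p}\ge\frac{\lambda^{pd}\lambda^d}{2(10\ln\lambda)^{2d}} .
\]
By Proposition \ref{diag}, its right side is at most $eCc^{-2}e^{4d}\lambda^{pd}$. This is a contradiction for large $\lambda$.
\end{proof}

\end{document}
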